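\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{thm-restate}
\usepackage{geometry}
\usepackage{times}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proofoutline}{\noindent\emph{Proof Sketch. }}{\hfill$\square$\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\z}{\mathbf{z}}

\title{A short proof of the sample complexity of\\ hyperparameter transfer for stochastic bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hyperparameter of a bandit algorithm can be learned from offline runs on related tasks. The main theorem of Sharma and Suggala (2025) states that $O((H/\epsilon)^2(\log Q_\cD+\log\frac1\delta))$ tasks suffice to estimate a $[0,H]$-valued loss within $\epsilon$, uniformly over a real hyperparameter. Here $Q_\cD$ is the expected number of pieces of the loss once the random coins of the task are fixed. We give a one-page proof with explicit constants. It rests on a summation by parts and a leave-one-out step, and the only result it quotes is the bounded differences inequality. It needs no symmetrization, Rademacher complexity or chaining. It also reaches the bound as stated, whereas the original argument leaves an additional $\log(H/\epsilon)$ term.
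\end{abstract}

\section{Introduction}

The performance of a bandit algorithm depends on hyperparameters, such as the exploration parameter of UCB, whose best values vary between applications. Sharma and Suggala \cite{SS25} proposed learning them from offline tasks drawn from the same distribution $\cD$ as the task to be solved. Once the random coins of a task are fixed, the loss is typically a piecewise constant function of the hyperparameter. Their central result \cite[Theorem 6.1]{SS25} says that if this function has values in $[0,H]$ and has $Q_\cD$ pieces on average, then
\begin{equation}\label{eq:goal}
N=O\left(\left(\frac H\epsilon\right)^2\left(\log Q_\cD+\log\frac1\delta\right)\right)
\end{equation}
tasks give uniform accuracy $\epsilon$ with probability $1-\delta$. Their guarantees for tuning the exploration parameters of UCB and LinUCB are applications of it.

The proof in \cite{SS25} counts the pieces in the pooled sample and applies Massart's lemma \cite{Mas00}. It then invokes the Rademacher generalization bound \cite{BM02}, which consists of symmetrization and the bounded differences inequality. The pooled sample can have about $NQ_\cD$ pieces, so the resulting error bound is of order $H\sqrt{\log(NQ_\cD/\delta)/N}$. This yields \eqref{eq:goal} only with an additional $\log(H/\epsilon)$ in the second factor. The standard repair is to add a covering estimate and a chaining argument. This raises a question: \emph{can the full bound be proved with fewer tools than were used for the weaker one?}

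We show that it can. We cut the parameter range, independently of the sample, into at most $Q_\cD$ blocks, each containing at most one breakpoint of a task in expectation. A few lines show that the expected maximal deviation on such a block is $O(H/\sqrt N)$, as it is at a single point. A union bound over the blocks finishes the proof.

This paper contains the following.
\begin{itemize}
\itemsep=-2pt
\item We prove that $N\ge(H/\epsilon)^2(\log Q_\cD+\log\frac1\delta+13)$ tasks suffice (Section \ref{sec:main}). The complete proof is Appendix \ref{app:main}. It uses no result of \cite{SS25} and assumes nothing about the number of pieces beyond its mean.
\item We deduce an excess loss bound for the learned hyperparameter with no $\log N$ term (Section \ref{sec:main}).
\item As a separate observation, we show that $\log Q_\cD=O(\log T)$ for UCB with horizon $T$, for any number of arms and any rewards (Section \ref{sec:ucb}).
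\end{itemize}

\section{Related Work}

\paragraph{Data-driven Hyperparameter Selection.} Piecewise structure in the parameter is the usual source of sample complexity bounds in data-driven algorithm design \cite{GR17,Bal20}. Bounds through the pseudo-dimension use the worst-case number of pieces. The framework used here, and the statement in terms of the expected number, are due to \cite{SS25}. Later work on improving bandits \cite{BGRS25,Rav26} quotes and applies that theorem. We are not aware of a published proof of it other than the original.

\paragraph{Uniform Convergence.} For general classes, the $\log N$ term is removed by chaining \cite{Dud78,Tal94}; see \cite{AHMW26} for recent results on real-valued classes. Threshold functions are covered by the Dvoretzky--Kiefer--Wolfowitz inequality \cite{DKW56}, which has a short martingale proof \cite{Ree24}, and \cite{KPST23} derive from it a tail bound for sums of random monotone functions. These arguments rely on monotonicity, which bandit losses lack. Up to constants, the inequality of \cite{DKW56} is a special case of \eqref{eq:goal} with $Q_\cD\le2$, and we do not use it. Our reduction to finitely many parameters is the classical bracketing argument \cite[Chapter 19]{vdV98}.

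\paragraph{Maximal Inequalities.} Our one lemma combines two known ideas. The first is summation by parts against the running maximum, which gives the pathwise form of Doob's inequality \cite{ABP13}. Rio \cite{Rio95}, \cite[Chapter 3]{Rio17} proves maximal inequalities for dependent sequences in this way, using a mixing condition to bound the covariance between the running maximum and each increment. This is the closest earlier argument that we know. We bound the covariance instead by leaving out one task, as in the theory of algorithmic stability \cite{BE02}. Inequalities of this kind can also be obtained by multiscale methods; compare the work of Pisier and Xu on random series of sequences of bounded variation \cite{PX87}. Our contribution is the short derivation and its use in proving \eqref{eq:goal}.

\section{Formal framework for transfer learning}\label{sec:framework}

We recall the setting of \cite{SS25}. A task $P$ is a stochastic bandit problem drawn from an unknown distribution $\cD$. Its rewards, and its contexts if it has any, are determined by random coins $\z$. The algorithms under consideration are indexed by $\rho\in\cP\subseteq\R$. Running algorithm $\rho$ for $T$ rounds on $P$ with coins $\z$ incurs a loss $l_T^{P,\z}(\rho)\in[0,H]$, and we write $l_T^P(\rho)=\E_\z\, l_T^{P,\z}(\rho)$. The offline sample consists of $N$ independent copies $(P_i,\z_i)$ of $(P,\z)$. Logarithms are natural.

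\subsection{Derandomized dual complexity}

The map $\rho\mapsto l_T^{P,\z}(\rho)$ is called the \emph{derandomized dual function}. A function $f$ on $\cP$ is \emph{piecewise constant} if $\cP$ splits into finitely many intervals (intersected with $\cP$) on which $f$ is constant. The maximal such intervals are its \emph{pieces}, and $q(f)$ is their number. Pieces may be open or closed at either end, and may be single points.

\begin{definition}[\cite{SS25}]
When the derandomized dual functions are piecewise constant, the derandomized dual complexity is $Q_\cD=\E_{P,\z}\,q(l_T^{P,\z})$.
\end{definition}

\noindent We assume $Q_\cD<\infty$, since otherwise there is nothing to prove. As usual, quantities such as the number of pieces in a fixed interval, or the extreme values of the loss there, are taken to be measurable in $(P,\z)$.

\section{Sample complexity of tuning one hyperparameter}\label{sec:main}

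The following is \cite[Theorem 6.1]{SS25} with explicit constants.\footnote{The constant 13 is absorbed into \eqref{eq:goal} whenever $Q_\cD/\delta\ge2$, in particular for all $\delta\le1/2$. Some such convention is implicit in \eqref{eq:goal}, whose right side tends to zero when $Q_\cD=1$ and $\delta\to1$.} We outline the argument here and give it in full in Appendix \ref{app:main}.

\begin{restatable}{theorem}{thmmain}\label{thm:main}
Let $\cD$ be any task distribution with piecewise constant derandomized dual functions. Let $\epsilon>0$, $\delta\in(0,1)$ and $N\ge\left(\frac H\epsilon\right)^2\left(\log Q_\cD+\log\frac1\delta+13\right)$. Then, with probability at least $1-\delta$,
\[
\left|\frac1N\sum_{i=1}^N l_T^{P_i,\z_i}(\rho)-\E_{P\sim\cD}\,l_T^P(\rho)\right|<\epsilon\qquad\text{for all }\rho\in\cP.
\]
\end{restatable}

\begin{proofoutline}
Take $H=1$, and let $v(\rho)$ be the expected index of the piece containing $\rho$. The level sets of $\lfloor v\rfloor$ form at most $Q_\cD$ blocks. Sweep a block from left to right, tracking the sum of the centered losses and its running maximum. By summation by parts, the squared maximum is at most twice a sum of products of the running maximum with a decrement of one task's centered loss. Leaving out that task moves the running maximum by at most 1 and makes the product mean zero. So each task contributes only its expected total variation on the block, which is $O(1)$, and the maximum has mean $O(\sqrt N)$. Bounded differences and a union bound over the blocks give the result.
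\end{proofoutline}

\noindent The empirical loss takes finitely many values, so it has a minimizer $\hat\rho$. Applying the theorem's estimate at $\hat\rho$ and at an arbitrary competitor removes the $\log N$ from the error bound of \cite[Theorem 6.2]{SS25}.

\begin{corollary}
For every $N\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\E_{P\sim\cD}\,l_T^P(\hat\rho)-\inf_{\rho\in\cP}\E_{P\sim\cD}\,l_T^P(\rho)\le2H\sqrt{\frac{\log(Q_\cD/\delta)+13}{N}}.
\]
\end{corollary}

\section{Tuning the exploration parameter in UCB}\label{sec:ucb}

The algorithm UCB$(\alpha)$ first pulls each of $n$ arms once. In each later round $t$ it pulls an arm $a$ maximizing $\hat\mu_a+\sqrt{\alpha\log t/t_a}$, where $t_a$ is the number of earlier pulls of $a$ and $\hat\mu_a$ is their average reward. Ties go to the lowest-numbered arm. As in the proof of \cite[Theorem 7.1]{SS25}, the coins fix the reward of the $k$-th pull of each arm, for every $k$. Given $(P,\z)$, the loss is determined by the sequence of arms pulled.

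For this family, \cite[Theorems 7.1 and 7.2]{SS25} give $\log Q_\cD=O(n\log T)$ in general and $\log Q_\cD=O(\log KT)$ for rewards in $\{0,\dots,K-1\}$. Both bounds improve once we notice that a comparison between two arms involves the pull counts of those two arms only. The proof is in Appendix \ref{app:ucb}.

\begin{restatable}{theorem}{thmucb}\label{thm:ucb}
For \textup{UCB}$(\alpha)$ with $\alpha\in\cP\subseteq[0,\infty)$, any distribution over $n$-armed tasks, and $T\ge n$, we have $Q_\cD\le n^2T^3\le T^5$.
\end{restatable}

\noindent By Theorem \ref{thm:main}, it follows that $(H/\epsilon)^2(5\log T+\log\frac1\delta+13)$ tasks suffice for uniform accuracy $\epsilon$ over $\alpha$.

\section{Conclusion, Limitations and Future Work}

The bound \eqref{eq:goal} on the number of offline tasks holds as stated and has an elementary proof. We have not optimized the constant 13, and we do not address the number of arm pulls needed within each offline task. Like the original theorem, ours concerns a single real hyperparameter. The running maximum depends on the order of the line, and it would be interesting to find an equally short argument for several hyperparameters.

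\appendix

\section{Probability background}

We quote one result, the bounded differences inequality.

\begin{theorem}[\cite{McD89}]\label{thm:mcd}
Let $M$ be a measurable real function of independent random vectors $X_1,\dots,X_N$. Suppose that changing any one $X_i$ changes $M$ by at most 1. Then $\Pr[M\ge\E M+u]\le e^{-2u^2/N}$ for all $u>0$.
\end{theorem}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\thmmain*

\noindent We begin with a maximal inequality. The coordinates of each vector in it may be arbitrarily dependent.

\begin{lemma}\label{lem:max}
Let $g_1,\dots,g_N$ be independent mean-zero random vectors in $[-1,1]^m$, extended by $g_i(m+1)=0$. Let $S=\sum_ig_i$ and $M=\max\{0,S(1),\dots,S(m)\}$. Then
\[
\E M^2\le2\sum_{i=1}^N\sum_{j=1}^m\E\,|g_i(j)-g_i(j+1)|.
\]
\end{lemma}

\begin{proof}
Put $d_{ij}=g_i(j)-g_i(j+1)$ and $M_j=\max\{0,S(1),\dots,S(j)\}$, with $M_0=0$. Either $M_j=M_{j-1}$ or $M_j=S(j)$, and in both cases $M_j^2-M_{j-1}^2\le2S(j)(M_j-M_{j-1})$. Summing by parts, with $S(m+1)=0$, gives
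\[
M^2\le2\sum_{j=1}^mS(j)(M_j-M_{j-1})=2\sum_{j=1}^mM_j\bigl(S(j)-S(j+1)\bigr)=2\sum_{i,j}M_jd_{ij}.
\]
Define $M_j^{(i)}$ like $M_j$, with $S-g_i$ in place of $S$. It is within 1 of $M_j$, and it is independent of the mean-zero variable $d_{ij}$. Hence $\E[M_jd_{ij}]=\E[(M_j-M_j^{(i)})d_{ij}]\le\E|d_{ij}|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Rescale so that $H=1$, and write $f_i=l_T^{P_i,\z_i}$ and $Q=Q_\cD$. Number the pieces of $f_i$ as $1,2,\dots$ from the left, and let $\kappa_i(\rho)$ be the index of the piece containing $\rho$. Then
\begin{equation}\label{eq:jump}
|f_i(\rho')-f_i(\rho)|\le\kappa_i(\rho')-\kappa_i(\rho)\qquad\text{for }\rho\le\rho',
\end{equation}
and $v=\E\kappa_i$ is a nondecreasing function with values in $[1,Q]$. For nonempty $I\subseteq\cP$, let $J_i(I)=\max_I\kappa_i-\min_I\kappa_i$. Letting $\rho$ and $\rho'$ move within $I$ to its two ends, monotone convergence gives
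\begin{equation}\label{eq:mass}
\E J_i(I)=\sup_Iv-\inf_Iv.
\end{equation}

\emph{Step 1: reduce to finitely many cells.} Fix an integer $L\ge1$. Call the nonempty level sets of $\lfloor Lv\rfloor$ \emph{cells}, and list them from the left as $I_1,I_2,\dots$. Put
\[
X_i(j)=\max_{I_j}f_i,\qquad g_i=X_i-\E X_i,\qquad S=\sum_ig_i.
\]
For $\rho\in I_j$ we have $f_i(\rho)\le X_i(j)\le f_i(\rho)+J_i(I_j)$ by \eqref{eq:jump}, and $\E J_i(I_j)\le1/L$ by \eqref{eq:mass}. Therefore
\begin{equation}\label{eq:cell}
\frac1N\sum_i\bigl(f_i(\rho)-\E f_i(\rho)\bigr)\le\frac{S(j)}N+\frac1L\qquad\text{for all }\rho\in I_j.
\end{equation}

\emph{Step 2: bound the mean on a block.} Call the nonempty level sets of $\lfloor v\rfloor$ \emph{blocks}. There are at most $Q$ of them. A block $B$ is a union of consecutive cells $I_a,\dots,I_b$, and we set $M_B=\max\{0,S(a),\dots,S(b)\}$. The numbers $X_i(a),\dots,X_i(b)$ are values of $f_i$ at increasing points of $B$, so \eqref{eq:jump} and \eqref{eq:mass} give
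\[
\E\sum_{j=a}^{b-1}|X_i(j)-X_i(j+1)|\le\E J_i(B)\le1.
\]
Replacing $X_i$ by $g_i$ at most doubles this expectation, and $|g_i(b)|\le1$. Lemma \ref{lem:max}, applied to the coordinates $a,\dots,b$, gives $\E M_B^2\le2N(2+1)$. Thus $\E M_B\le\sqrt{6N}$.

\emph{Step 3: take a union bound.} Each $X_i$ has entries in $[0,1]$, so changing it changes $M_B$ by at most 1. Apply Theorem \ref{thm:mcd} to each block with $u^2=\frac N2\log\frac{2Q}\delta$. With probability at least $1-\delta/2$, every block satisfies
\[
M_B\le\sqrt{6N}+u\le\sqrt{12N+2u^2}=N\epsilon_0,\qquad\text{where }\epsilon_0=\sqrt{\frac{12+\log(2Q/\delta)}N}.
\]
Since $\log2<1$, the hypothesis on $N$ gives $\epsilon_0<\epsilon$. Choose $L$ so that $\epsilon_0+1/L<\epsilon$. On the event above, the left side of \eqref{eq:cell} is then less than $\epsilon$ for every $\rho\in\cP$. The same argument for $1-f_i$ bounds the opposite deviation, again with failure probability at most $\delta/2$.
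\end{proof}

\begin{remark}
The weaker bound reached by the argument of \cite{SS25} needs neither the lemma nor the blocks. Take $L=\lceil2H/\epsilon\rceil$ in \eqref{eq:cell} and apply Hoeffding's inequality to each of the at most $QL$ sums $S(j)$, for $f_i$ and for $1-f_i$. This shows that $N\ge2(H/\epsilon)^2\log(2QL/\delta)$ tasks suffice.
\end{remark}

\section{Proof of Theorem \ref{thm:ucb}}\label{app:ucb}

\thmucb*

\begin{proof}
Fix $(P,\z)$. The average $\hat\mu_{a,k}$ of the first $k$ rewards of arm $a$ does not depend on $\alpha$. Every comparison that the algorithm can make is decided by the sign of
\[
\hat\mu_{a,k}-\hat\mu_{b,k'}+\sqrt\alpha\,\sqrt{\log t}\left(\frac1{\sqrt k}-\frac1{\sqrt{k'}}\right)
\]
for some arms $a<b$ and some $k,k',t\in\{1,\dots,T\}$. Each of these $\binom n2T^3$ expressions is affine in $\sqrt\alpha$, so it is identically zero or has at most one zero. The isolated zeros and the intervals they leave partition $[0,\infty)$ into at most $2\binom n2T^3+1\le n^2T^3$ parts, and all the signs are constant on each part. By induction on the round, so is the sequence of arms pulled, and hence so is the loss.
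\end{proof}

\end{document}
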